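# Dimension-Free Minimax Rates in the Semi-Parametric Errors-In-Variables Model with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y_i=\xi_i^\top\beta+g(t_i)+\epsilon_i$, $x_i=\xi_i+\mu_i$, $\xi_i=h(t_i)+v_i\in\mathbb R^d$, with Lipschitz $g$ and $h$. The probability of observing $y_i$ is an arbitrary unknown function of $(x_i,t_i)$, bounded away from zero. The $v_i$ are bounded and i.i.d. with a bounded density. The error $\mu_i$ has known covariance, $d+3$ moments, and an unknown density that changes by a bounded factor over unit distances. For equispaced $t_i$ we prove that the minimax rate for $\beta$ is $n^{-\min(a,1/2)}$ in every dimension. Here $a$ is the Sobolev smoothness of the error density when $h$ is unknown, and only its logarithmic smoothness when $h$ is known. If $h$ is known and the law of $v_i$ merely has bounded $s$-energy, the rate $n^{-1/2}$ is attainable when the error density has more than $(d-s)/2$ derivatives, and is not when it has fewer.

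*2020 Mathematics Subject Classification.* Primary 62G20; Secondary 62C20, 62D10, 62J05.

*Keywords.* Semi-parametric model, Errors-in-variables, Missing responses, Minimax rate.

## 1. Introduction

This paper concerns the semi-parametric errors-in-variables (EV) model
$$
y_i=\xi_i^\top\beta+g(t_i)+\epsilon_i,\qquad x_i=\xi_i+\mu_i,\qquad \xi_i=h(t_i)+v_i,\tag{1.1}
$$
where the covariates $\xi_i\in\mathbb R^d$ are latent, the measurement errors $\mu_i$ have known covariance $\Xi$, and $\beta$ and $g$ are unknown. The data are $(x_i,t_i,\delta_i,\delta_iy_i)$, $1\le i\le n$, where $\delta_i$ indicates that the response was recorded.

Without measurement error, (1.1) is the partially linear model of Engle et al. [6], whose version with missing responses was treated by Wang and Sun [19]. For complete data with measurement error, see Cui and Li [3] and Liang et al. [9], and, for linear models with unknown error laws, Nghiem et al. [14] and Ben-Moshe [2]. Zhang and Zhang [20] combined the two difficulties. With $\delta_i$ independent of the errors, they obtained the strong rate $o(n^{-1/4})$ for three estimators. Liang et al. [10] allowed $\delta_i$ to depend on $(\xi_i,t_i)$.

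In both settings the respondents' measurement errors keep the covariance $\Xi$, so the usual correction for attenuation applies to the complete cases. Missingness at random in the sense of Rubin [18] is different: the decision to record $y_i$ depends on what was observed, namely $(x_i,t_i)$. Selection then acts on $\mu_i$, and the correction fails.

The standard remedy is inverse probability weighting (Robins et al. [16]), which calls for an estimate of the response probability. With error-free covariates and no smoothness, even a mean response cannot be estimated uniformly consistently (Robins and Ritov [15]). Over Hölder classes, the rate $n^{-1/2}$ requires the regression function and the response probability to have $d/2$ derivatives between them (Robins et al. [17]).

We show that measurement error removes this dependence of the rate on $d$. Suppose that the response probability is bounded below, that $v_i$ is bounded with a bounded density, and that the error density has $d+3$ moments and changes by a bounded factor over unit distances. If $h$ is known, as in [20], any positive Sobolev smoothness of the unknown error density gives the rate $n^{-1/2}$. If $h$ is unknown, half a derivative is needed and is enough. In both cases we find the exact minimax rate for equispaced $t_i$. For known $h$ and latent laws of dimension $s<d$, in the sense of energy, the classical threshold $d/2$ becomes $(d-s)/2$. Thus a latent law of higher dimension makes the problem easier.

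Our estimator uses calibration weights, an idea of Deville and Särndal [4]. Their minimax form is taken from Kallus [8] and Hirshberg and Wager [7]. The latter showed that no smoothness of the response probability is needed if the regression function is assumed to lie in a Donsker class. Here the necessary regularity is derived from the measurement model. The regression function may have far fewer than $d/2$ derivatives, but it is a ratio of convolutions, and so belongs locally to a Fourier class like that of Barron [1]. The lower bounds hide selection on the latent covariate inside a rapidly oscillating rule that depends on observed quantities only. Eckles et al. [5] also turn measurement noise to advantage, in regression discontinuity designs where the noise law and the assignment rule are known.

Section 2 contains the assumptions and Section 3 the estimators and theorems. Section 4 gives two examples. Lemmas are collected in Section 5, and all proofs are in Section 6.

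## 2. Assumptions

We distinguish two cases, each with its own scale of smoothness.

- **Case I:** $h$ is constant, and $\ell(\lambda)=\log(e+|\lambda|)$. A known $h$ reduces to this case on replacing $x_i$ by $x_i-h(t_i)$ and $g$ by $g+h^\top\beta$.
- **Case II:** $h$ is unknown, and $\ell(\lambda)=1+|\lambda|$.

Fix $L\ge2$, $a\ge0$ and $\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{k\in\mathbb Z^d}\chi_k=1$, where $\chi_k=\chi(\cdot-k)$. Write $\mathcal F$ for the Fourier transform.

**(A0)** The sequences $(v_i)$, $(\mu_i)$, $(\epsilon_i)$ are i.i.d. and mutually independent. Also $|\beta|\le L$, $E\epsilon_i=0$, $0<E\epsilon_i^2\le L$, $E\mu_i=0$, $E|\mu_i|^{d+3}\le L$, and $\Xi=E\mu_i\mu_i^\top$ is known.

**(A1)** $|v_i|\le L$, and $v_i$ has a density $q\le L$.

**(A2)** The points $0\le t_1\le\dots\le t_n\le1$ are nonrandom, may depend on $n$, and satisfy $n\sum_{i<n}(t_{i+1}-t_i)^2\le L$. The functions $g,h$ are bounded by $L$ and $L$-Lipschitz.

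**(A3)** Given all $(v_i,\mu_i,\epsilon_i)$, the $\delta_i$ are independent Bernoulli variables with means $p_i=p(x_i,t_i)$, where $p$ is measurable and $p\ge1/L$.

**(A4)** $\mu_i$ has a positive density $f$ such that

(i) $f(u)\le Lf(u')$ whenever $|u-u'|\le1$;

(ii) $\int|\mathcal F(f\chi_k)(\lambda)|^2\ell(\lambda)^{2a}\,d\lambda\le L^2f(k)^2$ for all $k\in\mathbb Z^d$.

**Remark 2.1.** By (A1), the eigenvalues of $\Sigma=\operatorname{Cov}(v_i)$ are bounded away from zero. No smoothness is required of $p$ or $q$. Unlike [20], we take the $v_i$ to be random; Section 4.2 shows why.

**Remark 2.2.** Errors with independent logistic coordinates, or Student coordinates with enough degrees of freedom, satisfy the assumptions for every $a$. In Case I the density may also have jumps. Nondegenerate normal errors violate (A4)(i), but Theorems 3.1 and 3.3 hold for them too, with constants depending on $\Xi$. Those proofs use (A4) only through Lemma 5.1. For normal errors that lemma follows from (5.2), because the derivatives of $r_b$ are conditional cumulants of bounded variables.

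## 3. Main Results

We weight the complete cases so that they reproduce the Fourier sums of the whole sample. For $\psi\in\mathbb C^n$ and $j\in\mathbb Z^d$, put
$$
[\psi]^2=n\sum_{i<n}|\psi_{i+1}-\psi_i|^2,\qquad
\Psi_j=\{\psi:\max_i|\psi_i|\le1,\ [\psi]\le\ell(j)\}.
$$
Fix $\theta\ge1/2$. For a real vector $e=(e_i)_{i\in I}$, $I\subset\{1,\dots,n\}$, define the seminorms
$$
S_j(e)=\sup_{\psi\in\Psi_j}\Big|\sum_{i\in I}e_i\psi_i\exp(\mathrm i\,j^\top x_i)\Big|,\qquad
D(e)=\sup_{j\in\mathbb Z^d}\frac{S_j(e)}{\ell(j)^\theta}.
$$
Let $I_k=\{i:x_i\in k+[0,1)^d\}$ for $k\in\mathbb Z^d$. On each nonempty $I_k$, choose the weights to minimize the strictly convex function
$$
D\big((w_i-1)_{i\in I_k}\big)^2+\sum_{i\in I_k}w_i^2,
\qquad\text{subject to } w_i=0\text{ if }\delta_i=0.\tag{3.1}
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(\cos\{\pi l(i-\frac12)/n\})_{i\le n}$, $0\le l<\lceil n^{1/3}\rceil$. Applying it coordinatewise, set $\tilde x=x-\Pi x$ and
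$$
\hat\Sigma_n=\frac1n\sum_{i=1}^n\tilde x_i\tilde x_i^\top-\Xi,\qquad
\hat\beta_n=\hat\Sigma_n^{-1}\frac1n\sum_{i=1}^nw_i\tilde x_iy_i,\qquad
\hat y_n=\frac1n\sum_{i=1}^nw_iy_i.\tag{3.2}
$$
We take $\hat\beta_n=0$ if $\hat\Sigma_n$ is singular. The construction does not use $a$ or $L$.

**Theorem 3.1.** *Assume (A0)–(A4) with $a>0$, in either case, and let $\tau=\min(a/\theta,1)$. There is $C=C(d,a,L,\theta)$ with the following properties.*

*(a) For all $n$ and $M>0$,*
$$P\big(|\hat\beta_n-\beta|>Mn^{-\tau/2}\big)\le C(M^{-1}+n^{-1/2}).$$

*(b) If the first equation of (1.1) is replaced by $y_i=b(v_i)+g(t_i)+\epsilon_i$, with any measurable $|b|\le L$, then*
$$E\Big|\hat y_n-\frac1n\sum_{i=1}^nEy_i\Big|\le Cn^{-\tau/2}.$$

The single choice $\theta=1/2$ gives the rate $n^{-\min(a,1/2)}$ for every $a>0$. This cannot be improved.

**Theorem 3.2.** *Let $t_i=(i-\frac12)/n$, $a\ge0$, let $\Xi$ be positive definite, and let $L$ be sufficiently large. In either case there is $c>0$ such that, for all large $n$,*
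$$
\inf_{\beta_n^*}\ \sup\ P\big(|\beta_n^*-\beta|\ge c\,n^{-\min(a,1/2)}\big)\ge\tfrac14 .\tag{3.3}
$$
*The infimum is over all estimators, and the supremum is over the models satisfying (A0)–(A4) with $\epsilon_i\sim N(0,1)$.*

Above the threshold, $\hat\beta_n$ can match the augmented inverse probability weighted estimator that uses the true $p$ and the true regression function. Put $z_i=x_i-Ex_i$, $F_i=E(y_i\mid x_i)$ and
$$
\Phi_i=z_i\Big\{F_i-Ey_i+\frac{\delta_i}{p_i}(y_i-F_i)\Big\}-(z_iz_i^\top-\Xi)\beta,\qquad
\Omega_n=\frac1n\sum_{i=1}^n\operatorname{Cov}(\Phi_i).
$$

**Theorem 3.3.** *Assume (A0)–(A4), in either case, with $1/2<\theta\le a$. Suppose that only the design points vary with $n$, and that $p(x,\cdot)$ is continuous for each $x$. Then*
$$
\hat\beta_n-\beta=\Sigma^{-1}\frac1n\sum_{i=1}^n\Phi_i+o_P(n^{-1/2}),\qquad
\sqrt n\,\Omega_n^{-1/2}\Sigma(\hat\beta_n-\beta)\xrightarrow{d}N(0,I_d).
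$$

The dimension returns when the latent law is allowed to concentrate.

**Theorem 3.4.** *Consider Case I, with $0<s<d$ and $\alpha>0$. Assume (A0)–(A4) with two changes. Replace the density condition in (A1) by $\Sigma\ge L^{-1}I_d$ and $E|v_1-v_2|^{-s}\le L$. Replace $\ell(\lambda)^{2a}$ in (A4) by $(1+|\lambda|)^{2\alpha}$.*

*(a) If $\alpha>(d-s)/2$, the conclusions of Theorem 3.1 hold with $\tau=1$ and $C=C(d,s,\alpha,L,\theta)$.*

*(b) If $\alpha<(d-s)/2$, and $t_i,\Xi,L$ are as in Theorem 3.2, then (3.3) holds over this class with $n^{-2\alpha/(2\alpha+d-s)}$ in place of $n^{-\min(a,1/2)}$. In particular, the rate $n^{-1/2}$ is not attainable.*

**Remark 3.5.** By Theorem 3.1(a) and the Borel–Cantelli lemma, $\hat\beta_n-\beta=o(n^{-\tau/2}\log^2n)$ a.s. along $n=2^m$. To estimate $g(t)$ on an equispaced design, compute $\hat y$ and the mean $\bar x$ from the $N$ units nearest to $t$. By Theorem 3.1, $\hat y-\bar x^\top\hat\beta_n-g(t)=O_P(N^{-\tau/2}+N/n)$. This is $O_P(n^{-1/3})$ when $\tau=1$ and $N\asymp n^{2/3}$.

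**Remark 3.6.** The constants depend on $d$. We do not claim that $\Phi_i$ is efficient in (1.1). Theorem 3.4 leaves open the boundary case and the exact rate below the threshold.

## 4. Two Examples

### 4.1. Failure of the complete-case correction

Let $d=1$, $g=h=0$, and let $p$ depend on $x$ only. If $v$ and $\mu$ have the same law, then $E(v\mid x)=x/2$. With $V=\operatorname{Var}(x\mid\delta=1)\ne\Xi$, the population value of the corrected complete-case slope is
$$
\frac{\operatorname{Cov}(x,y\mid\delta=1)}{V-\Xi}=\frac{\beta V}{2(V-\Xi)}.
$$
For $\beta\neq0$ this equals $\beta$ only if selection happens to preserve the variance of $x$.

### 4.2. Two slopes that give the same observations

This example underlies all our lower bounds. Let $d=1$, $g=h=0$, $\epsilon\sim N(0,1)$, and write $z=v+\mu$.

Fix a smooth even density $q_0$ supported on $[-1,1]$, with variance $\sigma^2$. For small $\eta>0$, let $U$ have density $q_0(u)\{1+\eta(u^2-\sigma^2)\}$, and put $\beta_1=(EU^2)^{1/2}/\sigma$. Then $\beta_1-1\asymp\eta$, and the density $q_1$ of $U/\beta_1$ has variance $\sigma^2$.

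Convolve the density proportional to $(1+u^2)^{-d-3}$ with an even Schwartz density whose Fourier transform is supported in $(-\frac12,\frac12)$, and call the result $\omega$. It satisfies $|\omega^{(m)}|\le C_m\omega$ for every $m$. Set
$$
f_0=\omega*q_1,\qquad f_1=\omega*q_0,\qquad
G(v,z)=\frac{\{1+\eta(v^2-\sigma^2)\}f_1(z-v/\beta_1)}{f_0(z-v)}-1 .
$$
The densities $f_0,f_1$ have the same variance, which does not depend on $\eta$, and $q_0*f_0=q_1*f_1$.

For $|v|\le3$, the bounds on $\omega$ show that $f_0(z-v)\asymp\omega(z)$. They also show that $f_1(z-v/\beta_1)-f_0(z-v)$ and each of its derivatives are $O(\eta)\omega(z)$. Hence $G$ and each of its derivatives are $O(\eta)$, uniformly in $z$. Multiplying by a cutoff in $v$ and expanding in a Fourier series gives
$$
G(v,z)=\eta\sum_{l\ge1}T_l(v)G_l(z)\quad(|v|\le1),\qquad
\sup_z|G_l^{(m)}(z)|\le C_{m,N}\,l^{-N}\ \text{ for all }m,N,\tag{4.1}
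$$
where $T_1,T_2,\dots$ are $1,\cos v,\sin v,\cos2v,\dots$. Consider the following two models.

| Model | Slope | Latent density | Error density | Response probability |
|---|---|---|---|---|
| $\mathcal M_0$ | $1$ | $q_0$ | $f_0$ | $\{1+G(v,z)\}/2$ |
| $\mathcal M_1$ | $\beta_1$ | $q_1$ | $f_1$ | $1/2$ |

They give the same law to $z$. By the definition of $G$, they also give the same subprobability law to $(\beta v,z)$ on $\{\delta=1\}$. So the observations have the same law under both.

Model $\mathcal M_0$ violates (A3). If the $v_i$ are regarded as constants and the $t_i$ are distinct, however, its rule can be written as $p(x,t_i)=\{1+G(v_i,x)\}/2$. Thus no estimator is consistent for all deterministic latent designs and all $p$, even among designs that are typical i.i.d. sequences.

For $d>1$, append independent coordinates with latent density $q_0$, error density $f_1$ and slope zero. We keep the notation $q_0,f_0$ for the product densities in $\mathcal M_0$, and let $G,T_l,G_l$ act on first coordinates. A fixed linear map then produces any prescribed $\Xi$, and changes only the constants in the arguments below.

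## 5. Preliminary Lemmas

Below, $C$ and $c$ denote positive constants that do not depend on $n$. For the upper bounds we move $Ev_i$ into $h$. Then $Ev_i=0$, $z_i=v_i+\mu_i$, and $|v_i|,|h|\le2L$.

For sequences put $\|\psi\|_*=\max_i|\psi_i|+[\psi]$, summed over coordinates for vector sequences. This norm is submultiplicative. In both cases,
$$
\log(e+|\lambda|)\le\ell(\lambda)\le1+|\lambda|,\qquad
\ell(\lambda+\lambda')\le\ell(\lambda)+\ell(\lambda')\le2\ell(\lambda)\ell(\lambda').\tag{5.1}
$$

Let $R=\sqrt d+2L$. For a function $\rho$, let $\|\rho\|_k$ be the infimum of $\int\ell^a\,d|\nu|$ over the complex measures $\nu$ with
$$\rho(z)=\int \exp(\mathrm i\lambda^\top z)\,\nu(d\lambda)\qquad\text{for }|z-k|\le R.$$
By (5.1), and by a smooth cutoff followed by integration by parts, with $N_0=\lceil a\rceil+d+1$,
$$
\|\rho\rho'\|_k\le2^a\|\rho\|_k\|\rho'\|_k,\qquad
\|\rho\|_k\le C\max_{|m|\le N_0}\ \sup_{|z-k|\le R+1}|\partial^m\rho(z)|.\tag{5.2}
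$$

**Lemma 5.1.** *Assume (A0), (A1) and (A4), with $a>0$. For bounded measurable $b$, the function $r_b(z)=E\{b(v_i)\mid z_i=z\}$ satisfies $\sup_k\|r_b\|_k\le C\sup|b|$.*

**Lemma 5.2.** *Fix the $x_i$, and let $(\zeta_i)_{i\in I}$ be independent and centred, with $|\zeta_i|\le L$. Put $|\psi|_j^2=n^{-1}\sum_i|\psi_i|^2+\ell(j)^{-2}[\psi]^2$.*

*(a) We have $\max_i|\psi_i|^2\le2\ell(j)|\psi|_j^2$. If $\Gamma_i$ are nonrandom linear functionals with $|\Gamma_i\psi|\le B|\psi|_j$, then*
$$E\sup_{\psi\in\Psi_j}\Big|\sum_{i\in I}\zeta_i\Gamma_i\psi\Big|^2\le2L^2B^2|I|.$$

*(b) $E\sup_jS_j(\zeta)^2/\ell(j)\le C|I|$.*

**Lemma 5.3.** *Under (A2), for all $k$, $\rho$, $\varphi\in\mathbb C^n$ and $e=(e_i)_{i\in I_k}$,*
$$
\Big|\sum_{i\in I_k}e_i\varphi_i\rho(z_i)\Big|\le C\|\varphi\|_*\|\rho\|_k\,D(e)^\tau\Big(\sum_{i\in I_k}|e_i|\Big)^{1-\tau}.
$$

**Lemma 5.4.** *Let $X=X^0+X^1$ and $Y=Y^0+Y^1$ lie in $\mathbb R^n$. Suppose that $X^0,Y^0$ are nonrandom with $[X^0],[Y^0]\le C$, and that the pairs $(X_i^1,Y_i^1)$ are i.i.d. and centred, with bounded variances. Put $\tilde X=X-\Pi X$ and $\Delta=\Pi X-X^0$. Then*
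$$
E\Big|\sum_i\tilde X_iY_i-\sum_iX_i^1Y_i^1\Big|\le Cn^{1/3},\qquad
E\sum_i\Delta_i^2\le Cn^{1/3},\qquad E\|\Delta\|_*^2\le C.
$$

## 6. Proof of Main Results and Lemmas

We first fix notation. In both parts of Theorem 3.1 we can write $y_i=b(v_i)+m_i+\epsilon_i$, where $Eb(v_i)=0$, $|b|\le C$, and the sequence $m$ is nonrandom with $\|m\|_*\le C$. In part (a), $b(v)=v^\top\beta$ on the support of $v_i$. With $r=r_b$ and $\Delta_i=(\Pi x)_i-h(t_i)$,
$$
F_i=m_i+r(z_i),\qquad \tilde x_i=z_i-\Delta_i .
$$
By (A3), given all $x_i$ and $\delta_i$, the residuals $\epsilon_i^*=y_i-F_i$ are independent and centred, with bounded variances.

Put $\zeta_i=\delta_i/p_i-1$, $n_k=|I_k|$ and $D_k=D((w_i-1)_{i\in I_k})$. Let $J_k$ be the minimum in (3.1), with $J_k=D_k=0$ if $I_k$ is empty.

**Proof of Theorem 3.1.** Write
$$
\sum_iw_i\tilde x_iy_i=\sum_i\tilde x_iF_i+\sum_i(w_i-1)\tilde x_iF_i+\sum_iw_i\tilde x_i\epsilon_i^*
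=:A_{1n}+A_{2n}+A_{3n}.\tag{6.1}
$$

*Step 1.* The weights $\delta_i/p_i$ are feasible in (3.1). Lemma 5.2(b) therefore gives $E(J_k\mid x)\le Cn_k$. By (A0),
$$
W_n:=\sum_k(1+|k|)^{d+3}(J_k+n_k)\quad\text{satisfies}\quad EW_n\le Cn.
$$

*Step 2.* Each coordinate of $\tilde x_iF_i$ is a sum of four products $\varphi_i\rho(z_i)$. In each, $\|\varphi\|_*\le C(1+\|\Delta\|_*)$, and $\|\rho\|_k\le C(1+|k|)$ by Lemma 5.1 and (5.2). Lemma 5.3 yields
$$
|A_{2n}|\le C(1+\|\Delta\|_*)\sum_k(1+|k|)D_k^\tau\Big(\sum_{i\in I_k}|w_i-1|\Big)^{1-\tau}.\tag{6.2}
$$
Now $D_k\le J_k^{1/2}$ and $\sum_{I_k}|w_i-1|\le\{2n(J_k+n_k)\}^{1/2}$. Since $\sum_k(1+|k|)^{-d-1}<\infty$, the Cauchy–Schwarz inequality gives
$$|A_{2n}|\le C(1+\|\Delta\|_*)\,n^{(1-\tau)/2}W_n^{1/2}.$$
By Step 1 and Lemma 5.4, $E|A_{2n}|\le Cn^{1-\tau/2}$.

*Step 3.* We have
$$E(|A_{3n}|^2\mid x,\delta)\le C\sum_iw_i^2|\tilde x_i|^2\le C(1+\|\Delta\|_*)^2W_n,$$
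so $E|A_{3n}|\le Cn^{1/2}$. Lemma 5.4 also gives
$$
E\Big|A_{1n}-\sum_iz_ir(z_i)\Big|+E\Big|\sum_i(\tilde x_i\tilde x_i^\top-z_iz_i^\top)\Big|\le Cn^{1/3}.\tag{6.3}
$$
In part (a), $Ez_ir(z_i)=\Sigma\beta$, $Ez_iz_i^\top=\Sigma+\Xi$ and $E|z_i|^4\le C$. It follows that
$$
E|\hat\Sigma_n-\Sigma|\le Cn^{-1/2},\qquad
E\Big|\frac1n\sum_iw_i\tilde x_iy_i-\hat\Sigma_n\beta\Big|\le Cn^{-\tau/2}.
$$
Markov's inequality and $\Sigma\ge cI_d$ prove (a). For (b), repeat (6.1) with $1$ in place of $\tilde x_i$, and use $\operatorname{Var}(\sum_iF_i)\le Cn$. ∎

**Proof of Theorem 3.2.** We use the usual testing argument. Suppose that two mixtures of admissible models have slopes at distance $2u$, and that their data laws are within $1/2$ in total variation. Then every estimator errs by at least $u$, with probability at least $1/4$, under one of the mixtures.

Changing only the slope of a fixed model by $cn^{-1/2}$ gives Kullback–Leibler divergence $O(c^2)$, even if the $v_i$ are revealed. This proves the lower bound $n^{-1/2}$. It remains to prove the bound $n^{-a}$. By the last paragraph of Section 4.2 we may take $d=1$.

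*Step 1. Admissible models that imitate $\mathcal M_0$.* Fix an integer $N\ge a+2$. Put $\gamma_l=l^{-N-2}/4$ and $\eta=c_0n^{-a}$. For large $\lambda$, take slope $1$ and
$$
\begin{aligned}
q_\lambda(v)&=Z_\lambda^{-1}q_0(v)\Big\{1+\sum_l\gamma_lT_l(v)\cos(l\lambda v)\Big\},\\
f_\lambda(u)&=f_0(u)\Big\{1+n^{-a}\sum_l\gamma_l\cos(l\lambda u)\Big\},\\
p_\lambda(z)&=\tfrac12\Big\{1+4c_0\sum_l\gamma_l^{-2}G_l(z)\cos(l\lambda z)\Big\}.
\end{aligned}
$$
By (4.1), all three braces lie in $[\frac12,\frac32]$ if $c_0$ is small. Two integrations by parts give $Z_\lambda=1+O(\lambda^{-2})$ for the normalizing constant. Since $\mathcal Ff_0$ vanishes near each $l\lambda$, the function $f_\lambda$ has the same mass, mean and variance as $f_0$.

The bounds $|f_0^{(m)}|\le C_mf_0$ give (A4)(i), and show that $\mathcal F(f_0\chi_k)/f_0(k)$ decays rapidly, uniformly in $k$. Multiplication by a cosine shifts this transform. Hence (A4)(ii) holds as soon as $n^{-a}\sum_l\gamma_l\ell(l\lambda)^a\le C$. As $\ell(l\lambda)\le l\,\ell(\lambda)$, the model is admissible whenever $\ell(\lambda)\le Cn$. Model $\mathcal M_1$ is admissible too.

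Expanding the cosines, write the density of $(v,\mu,\delta)$ as
$$
Z_\lambda^{-1}\,\tfrac12q_0(v)f_0(\mu)\sum_{m,m'\in\mathbb Z}B_{m,m'}(v,\mu,\delta)\exp\{\mathrm i\lambda(mv+m'\mu)\}.\tag{6.4}
$$
The coefficients do not depend on $\lambda$, and $\sum\sup|B_{m,m'}|\le(3/2)^3<4$. The three braces contribute the frequencies $(\pm l,0)$, $(0,\pm l)$ and $\pm(l,l)$, respectively. Nonzero contributions cancel only when all three are present with the same $l$. Therefore
$$
B_{0,0}=1+(2\delta-1)\,c_0n^{-a}\sum_lT_l(v)G_l(z)=1+(2\delta-1)G(v,z).
$$
So the zero-frequency term of (6.4), without $Z_\lambda^{-1}$, is exactly $\mathcal M_0$. We now average away the other terms.

*Step 2. Case I.* Take $g=h=0$, and draw $\lambda$ uniformly from $[\Lambda,2\Lambda]$ with $\Lambda=e^{4n}$. Then $\ell(\lambda)\le Cn$. Dropping $Z_\lambda^{-n}$ from the $n$-fold product of (6.4) costs $O(n\Lambda^{-2})$ in $L^1$.

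Expand that product. Every term except the density of $\mathcal M_0^{\otimes n}$ contains a factor $\exp(\mathrm i\lambda V)$, where $V=\sum_i(m_iv_i+m_i'\mu_i)$ has integer coefficients, not all zero. Its average over $\lambda$ has modulus at most $\min\{1,2/(\Lambda|V|)\}$.

Under $(q_0\otimes f_0)^{\otimes n}$, the density of $V$ is at most $\max(\sup q_0,\sup f_0)$. So this minimum has expectation at most $C\Lambda^{-1/2}$. The mixture is therefore within $C4^n\Lambda^{-1/2}+o(1)=o(1)$ of $\mathcal M_0^{\otimes n}$. Its observations are thus within $o(1)$ of those of $\mathcal M_1$, whose slope differs by at least $cn^{-a}$.

*Step 3. Case II.* Take $\lambda=n$. Let $h(t_i)=(U_i+U_i')/n$, with independent $U_i,U_i'$ uniform on $[0,2\pi]$. Interpolate linearly, and extend by constants at the ends, so that $h$ is $4\pi$-Lipschitz. Put $g=-\beta h$ and $p(x,t)=p_n(x-h(t))$. Use the same random $h$, with $g=-\beta h$, in $\mathcal M_0$ and $\mathcal M_1$. Under each of the three mixtures the units are i.i.d., with $x=z+(U+U')/n$ and $y=\beta v+\epsilon$. The last two mixtures still give the same observations.

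In the variables $(v,z)$, a term of (6.4) has the form $B(v,z)\exp\{\mathrm in((m-m')v+m'z)\}$. The $L^1$ norms of the amplitudes $B$ and of their first two derivatives have a bounded sum, by (4.1) and the choice of $\gamma_l$.

If $m'\ne0$, adding $U/n$ to $z$ replaces $B$ by
$$E\big[\{B(v,z-U/n)-B(v,z)\}\exp(-\mathrm im'U)\big],$$
because $E\exp(-\mathrm im'U)=0$. Doing this twice leaves an $L^1$ norm of at most $Cn^{-2}\|\partial_z^2B\|_1$. If $m'=0\ne m$, convolution in $v$ with the normal density and two integrations by parts again give a factor $Cn^{-2}$.

Hence one unit is within $O(n^{-2})$ of its law under the $\mathcal M_0$ mixture, and the sample is within $O(n^{-1})$. The conclusion follows as in Step 2. ∎

**Proof of Theorem 3.3.** As in [7], we show that the weights approach the inverse probabilities. Precisely, we claim that for each fixed $k$,
$$
R_k:=D_k^2+\sum_{i\in I_k}(w_i-\delta_i/p_i)^2=o_P(n).\tag{6.5}
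$$
Since $w_i=\delta_iw_i$,
$$
R_k=\Big(J_k-\sum_{I_k}\frac{\delta_i}{p_i^2}\Big)-2\sum_{I_k}\frac{w_i-\delta_i/p_i}{p_i}.\tag{6.6}
$$

*Step 1. The first term of (6.6) is at most $o_P(n)$.* Fix an integer $M$. Divide $I_k$ into at most $M^{d+1}$ cells, according to the position of $(x_i,i/n)$ in a grid of mesh $1/M$. Let $\bar\zeta_i$ be the mean of $\zeta$ over the cell of $i$. The weights $w_i^*=(1-\bar\zeta_i)\delta_i/p_i$ are feasible, and
$$
\sum_{I_k}(w_i^*)^2=\sum_{I_k}\delta_i/p_i^2+O_P(n^{1/2}),\qquad
w_i^*-1=(\zeta_i-\bar\zeta_i)-\bar\zeta_i\zeta_i .
$$
Applying Lemma 5.2(b) and the Cauchy–Schwarz inequality in each cell gives $ED((\bar\zeta_i\zeta_i))\le CM^{d+1}$.

The vector $\bar\zeta$ is the average of the permutations of $\zeta$ that preserve the cells. By convexity and Lemma 5.2(b), $E\sup_j\ell(j)^{-1/2}S_j(\zeta-\bar\zeta)\le Cn^{1/2}$.

For fixed $j$, the sum defining $S_j(\zeta-\bar\zeta)$ equals $\sum_i\zeta_i\Gamma_i\psi$, where $\Gamma_i\psi$ is $\psi_i\exp(\mathrm ij^\top x_i)$ minus its cell mean. Within a cell, $|\psi_i-\psi_{i'}|\le[\psi]M^{-1/2}$ and $|x_i-x_{i'}|\le\sqrt d/M$. Lemma 5.2(a) thus gives $ES_j(\zeta-\bar\zeta)\le C_j(n/M)^{1/2}$. Splitting the frequencies at $|j|=H$, we obtain
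$$
\limsup_nn^{-1/2}ED(w^*-1)\le C\ell(H)^{1/2-\theta}+C_HM^{-1/2}.
$$
Let $M\to\infty$ and then $H\to\infty$. Since $w$ minimizes (3.1), the assertion follows.

*Step 2. The second term of (6.6) is $o_P(n)$.* Let $e_i=w_i-\delta_i/p_i$ for $i\in I_k$. Then $E\sum e_i^2+ED(e)^2\le Cn$. Consequently $\sum_ie_iQ(x_i,t_i)=O_P(n^{1/2})$ whenever $Q$ is a finite sum of functions $\psi(t)\exp(\mathrm ij^\top x)$ with Lipschitz $\psi$.

Given $u>0$, we can choose such a $Q$ with
$$\int_{k+[0,1)^d}\sup_t|1/p(x,t)-Q(x,t)|^2\,dx<u^2.$$
To do so, interpolate $1/p$ linearly in $t$ on a fine grid, using dominated convergence, and then approximate the finitely many functions of $x$ by trigonometric polynomials. The densities of the $x_i$ are bounded by $L$, so $E|\sum_ie_i\{1/p_i-Q(x_i,t_i)\}|\le Cnu$. This proves (6.5).

*Step 3.* We have $ER_k\le CEn_k$ and $E|z_i|^{d+3}<\infty$. Hence (6.5) implies $W_n':=\sum_k(1+|k|)^{d+3}R_k=o_P(n)$. Here $\tau=1$, so (6.2) gives $A_{2n}=o_P(n^{1/2})$. The conditional second moment of $A_{3n}-\sum_i\delta_iz_i\epsilon_i^*/p_i$ is at most
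$$C(1+\|\Delta\|_*)^2W_n'+C\sum_i|\Delta_i|^2=o_P(n).$$
Together with (6.1) and (6.3), this proves the expansion.

The $\Phi_i$ are independent and centred, and are dominated by the i.i.d. square integrable variables $C(1+|z_i|^2+|z_i||\epsilon_i|)$. Also $\Omega_n\ge(E\epsilon_1^2)\Sigma$. Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 3.4(a).** For a finite positive measure $\nu$ with compact support and $0<s<d$, we have (Mattila [11], Theorem 3.10)
$$\int|\mathcal F\nu(\lambda)|^2|\lambda|^{s-d}\,d\lambda=c_{d,s}\iint|v-v'|^{-s}\,\nu(dv)\,\nu(dv').$$
Let $P_v$ be the law of $v_i$, and apply this to the positive and negative parts of $bP_v$. With $\tilde f$ as in the proof of Lemma 5.1 below, the Cauchy–Schwarz inequality gives
$$
\int|\mathcal F\tilde f|\,|\mathcal F(bP_v)|\,(1+|\lambda|)^{\alpha-(d-s)/2}\,d\lambda\le C\sup|b|.
$$
Thus (6.9) holds with the logarithmic $\ell$ and $a=\theta$, for the continuous versions of the convolutions. These versions may be used because $z_i$ has a density. The rest of the proofs of Lemma 5.1 and Theorem 3.1 is unchanged. ∎

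**Proof of Theorem 3.4(b).** We use correlated random perturbations, in the manner of [17], around the $d$-dimensional models of Section 4.2. Choose integers $\kappa,M$ such that $\lambda=\kappa M$ satisfies
$$\lambda\asymp n^{2/(2\alpha+d-s)},\qquad \kappa^d\asymp\lambda^s.$$
Then $M^d\asymp\lambda^{d-s}$ and $M^d/n\to\infty$. Put $\eta_0=c_1\lambda^{-\alpha}$ and $\eta=c_0\eta_0$. Let $\gamma_l=l^{-N-2}/4$, with an integer $N>\alpha+d+2$ so large that $\kappa^{-N}=O(n^{-2})$.

*Step 1. Two random models.* Give the torus $(\mathbb R/2\pi\mathbb Z)^d$ its uniform probability measure, and let $\Upsilon$ be $M^d$ times the indicator of $[0,2\pi/M]^d$. Take a smooth nonnegative partition of unity $(\phi_m)_{m\le M^d}$ by grid translates of a bump of diameter $O(1/M)$, with $j$th derivatives $O(M^j)$. The functions $\bar\phi_m=\phi_m*\Upsilon$ also sum to one, and their supports $K_m$ have bounded overlap.

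By the addition formulas, (4.1) can be rewritten as $G(v,z)=\eta\sum_lT_l(z-v)\bar G_l(z)$, where $\sup|\bar G_l|$ decreases faster than any power of $l$. With independent uniform signs $\sigma_{ml}$, define
$$
B_m(u)=\sum_{l=2}^{\kappa}\sigma_{ml}\gamma_lT_l(u),\qquad
H(z)=c_0\sum_m\mathbf 1(\kappa z\in K_m)\sum_{l=2}^{\kappa}\sigma_{ml}\gamma_l^{-1}\bar G_l(z).
$$
For small $c_0$, $|H|\le1/4$. The first model has the slope of $\mathcal M_0$ and
$$
q(v)\propto q_0(v)\Upsilon(\kappa v),\qquad
f(u)=f_0(u)\Big\{1+\eta_0\sum_m\phi_m(\kappa u)B_m(u)\Big\},\qquad
p=\tfrac12(1+\eta\bar G_1+H).
$$
The second is $\mathcal M_1$ with $p=\frac12(1+H)$, which is admissible.

The first is admissible as well. The multiplier perturbing $f_0$ contains only nonzero integer frequencies, so the mass, mean and covariance are unchanged. The $j$th derivatives of $f-f_0$ are $O(\eta_0\lambda^j)f_0$ for $j\le\lceil\alpha\rceil$, which gives the Sobolev bound by interpolation.

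The density $q$ is $O(M^d)$ and lives on cubes of side $2\pi/\lambda$, spaced $2\pi/\kappa$ apart. In $\int|v-v'|^{-s}q(v')\,dv'$, the nearest cubes contribute $O(\kappa^{-d}\lambda^s)=O(1)$ and the others form a bounded Riemann sum. Finally, the covariance of $q$ tends to that of $q_0$.

*Step 2. Simplifying the first model.* For fixed $z$, the periodic function $\Upsilon(\cdot)\phi_m(\kappa z-\cdot)$ is nonnegative with mean $\bar\phi_m(\kappa z)$. This mean therefore bounds all its Fourier coefficients. In the density of $(z,y)$, its value at $\kappa v$ is integrated against
$$q_0(v)f_0(z-v)\{1+\eta_0B_m(z-v)\}\,(2\pi)^{-1/2}\exp\{-(y-v^\top\beta)^2/2\}.$$
This factor has compact support in $v$, and its first $N$ derivatives in $v$ are bounded by a fixed integrable function of $(z,y)$. So the nonzero frequencies contribute $O(\kappa^{-N})$ in $L^1$ in total, and the normalizing constant of $q$ is $1+O(\kappa^{-N})$.

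At a cost of $O(1/n)$ in total variation for the observed sample, we may therefore replace the density of $(v,z)$ by
$$
q_0(v)f_0(z-v)\Big\{1+\eta_0\sum_m\bar\phi_m(\kappa z)B_m(z-v)\Big\}.\tag{6.7}
$$
This has mass one, again because the frequencies in $z-v$ are nonzero integer vectors.

Let $v^*$ be $v$ with its first coordinate multiplied by the slope. In the second model, $(v^*,z)$ has density $q_0(v^*)f_0(z-v^*)\{1+G(v^*,z)\}$. It suffices to compare the laws of $(z,\delta,\delta v^*)$, which generate the data by adding the same noise. Their densities have four properties.

1. For fixed signs, their ratio is $1+O(\eta_0)$ uniformly.
2. The ratio of their $z$-marginals is $1+\eta_0S(z)$, where $S$ is bounded and linear in the signs.
3. At a given $z$, they involve only the signs $\sigma_{ml}$ with $\kappa z\in K_m$.
4. After each is averaged over the signs, their ratio is $1+O(n^{-2})$.

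The first three are read off from the formulas. For the fourth, when $\delta=1$, the brace in (6.7) times $1+\eta\bar G_1+H$ has average $1+\eta\sum_{l\le\kappa}T_l(z-v)\bar G_l(z)=1+G+O(\kappa^{-N})$. The case $\delta=0$ follows by subtraction from the common averaged $z$-marginal.

*Step 3. Comparing the mixtures.* Join units $i$ and $i'$ when $\kappa z_i$ and $\kappa z_{i'}$ lie in a common $K_m$. By property 3, the likelihood ratio of the first mixture to the second is a product $\prod_A\Lambda_A$ over the connected components. Under the second mixture the factors are independent given the $z_i$.

For a singleton, $\Lambda_A=1+O(n^{-2})$. If $|A|\ge2$ and $|A|\eta_0\le1$, properties 1 and 2 give
$$
\Lambda_A=1+O(|A|\eta_0),\qquad
E(\Lambda_A\mid z)=E_\sigma\prod_{i\in A}\{1+\eta_0S(z_i)\}=1+O(|A|^2\eta_0^2).
$$
Since $\sqrt u\ge1+\frac12(u-1)-\frac12(u-1)^2$, we get $E(\Lambda_A^{1/2}\mid z)\ge1-C|A|^2\eta_0^2$. This bound is trivial when $|A|\eta_0>1$. The Hellinger affinity of the mixtures is therefore at least
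$$
1-O(1/n)-C\eta_0^2\,E\sum_{|A|\ge2}|A|^2.\tag{6.8}
$$

Under the second mixture the $\kappa z_i$ are independent and uniform on the torus, because the characteristic function of $z_i$ vanishes at nonzero integer vectors. Counting self-avoiding paths bounds the last expectation by $2n\sum_{j\ge1}(Cn/M^d)^j\le Cn^2/M^d$. Thus (6.8) is at least $1-Cc_1^2-o(1)$. For small $c_1$, the total variation distance is below $1/3$. The slopes differ by at least $c\lambda^{-\alpha}$, and the testing argument finishes the proof. ∎

**Proof of Lemma 5.1.** Let $|b|\le1$ and fix $k$. Put $\tilde f=f(k)^{-1}\sum_{k'}f\chi_{k'}$, summing over a bounded number of $k'$ near $k$, so that $\tilde f=f/f(k)$ on the ball $|u-k|\le R+1+2L$. Set $A=\tilde f*q$ and $A_b=\tilde f*(bq)$. On $|z-k|\le R+1$ we have $r_b=A_b/A$, and $A\ge c_*>0$ by (A4)(i). By (A4), the Cauchy–Schwarz inequality and Plancherel's theorem,
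$$
\int(|\mathcal FA|+|\mathcal FA_b|)\,\ell^a\,d\lambda\le C.\tag{6.9}
$$

We invert $A$ by the device in Newman's proof [13] of Wiener's theorem. Split $A=A'+A''$ into the frequencies $|\lambda|\le\Lambda$ and $|\lambda|>\Lambda$. Since $a>0$, we can fix $\Lambda$, depending only on the constants, so that the measure representing $A''$ has total variation at most $c_*/4$. Then $A'\ge3c_*/4$ on the ball, and each derivative of $A'$ is bounded. By (5.2),
$$\|(A')^{-m-1}\|_k\le C(m+1)^{N_0}(3c_*/4)^{-m}.$$
By (5.1), $\ell(\lambda_1+\dots+\lambda_m)^a\le m^a\sum_j\ell(\lambda_j)^a$. Together with (6.9), this gives
$$\|(A'')^m\|_k\le C(m+1)^{a+1}(c_*/4)^m.$$
The terms of $r_b=A_b\sum_{m\ge0}(-A'')^m(A')^{-m-1}$ therefore have norms at most $C(m+1)^{N_0+a+1}3^{-m}$. Summing their representing measures proves the lemma. ∎

**Proof of Lemma 5.2.** With $V^2=n^{-1}\sum_i|\psi_i|^2$,
$$
\max_i|\psi_i|^2\le V^2+\sum_{i<n}\big||\psi_{i+1}|^2-|\psi_i|^2\big|\le V^2+2V[\psi]\le2\ell(j)|\psi|_j^2.
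$$
The norm $|\cdot|_j$ is Hilbertian and is at most $\sqrt2$ on $\Psi_j$. The $\zeta_i\Gamma_i$ are independent centred vectors in the dual Hilbert space, so their second moments add. This proves (a), and gives $ES_j(\zeta)\le C\{\ell(j)|I|\}^{1/2}$.

Changing one $\zeta_i$ changes $S_j$ by at most $2L$. The bounded differences inequality [12] gives $P(S_j-ES_j>y)\le\exp\{-y^2/(2L^2|I|)\}$. By (5.1), for all sufficiently large $u$,
$$
P\Big(\sup_j\frac{S_j(\zeta)}{\{\ell(j)|I|\}^{1/2}}>C+u\Big)\le\sum_j(e+|j|)^{-u^2/(2L^2)}\le C\exp\{-u^2/(4L^2)\}.
$$
Integration proves (b). ∎

**Proof of Lemma 5.3.** For $i\in I_k$ we have $|z_i-k|\le R$. It therefore suffices to treat $\rho(z)=\exp(\mathrm i\lambda^\top z)$, with $\ell(\lambda)^a$ in place of $\|\rho\|_k$. We may assume $\|\varphi\|_*=1$.

Multiply $\exp(\mathrm i\lambda^\top x)$ by a smooth cutoff equal to one on $k+[0,1)^d$, and expand it in a $2\pi$-periodic Fourier series. On that cube,
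$$
\exp(\mathrm i\lambda^\top x)=\sum_jc_j\exp(\mathrm ij^\top x),\qquad|c_j|\le C_N(1+|j-\lambda|)^{-N}\quad\text{for every }N.
$$
Let $\psi_i=\varphi_i\exp\{-\mathrm i\lambda^\top h(t_i)\}$. Then $[\psi]\le1$ in Case I, and $[\psi]\le1+C|\lambda|$ in Case II by (A2). In both cases $[\psi]\le C\ell(\lambda)$, so (5.1) gives $\psi\in C(1+|j-\lambda|)\Psi_j$. Moreover, since $\theta\tau\le a$,
$$S_j(e)\le\min\Big\{\ell(j)^\theta D(e),\sum_i|e_i|\Big\}\le\ell(j)^aD(e)^\tau\Big(\sum_i|e_i|\Big)^{1-\tau}.$$
For large $N$, $\sum_j(1+|j-\lambda|)^{1-N}\ell(j)^a\le C\ell(\lambda)^a$, and the result follows. ∎

**Proof of Lemma 5.4.** The cosine vectors with $0\le l<n$ form an orthogonal basis that diagonalizes $[\cdot]^2$. Normalize them to have mean square one, and let $\hat\psi_l$ be the coefficients of $\psi$. Then
$$
[\psi]^2=\sum_l4n^2\sin^2\Big(\frac{\pi l}{2n}\Big)|\hat\psi_l|^2,\qquad 2l\le2n\sin\frac{\pi l}{2n}\le\pi l .
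$$
Let $K=\lceil n^{1/3}\rceil$. It follows that $|\tilde X^0|^2\le Cn/K^2$ and $[\tilde X^0]\le C$. Also $E|\Pi X^1|^2\le CK$ and $E[\Pi X^1]^2\le CK^3/n\le C$. The same bounds hold for $Y$. The first assertion now follows from
$$
\langle\tilde X,Y\rangle-\langle X^1,Y^1\rangle=\langle\tilde X^0,\tilde Y^0\rangle+\langle\tilde X^0,Y^1\rangle+\langle X^1,\tilde Y^0\rangle-\langle\Pi X^1,\Pi Y^1\rangle,
$$
where the middle terms are centred with variance $O(n/K^2)$. The other two follow from $\Delta=\Pi X^1-\tilde X^0$ and $\max_i|\Delta_i|\le n^{-1/2}|\Delta|+[\Delta]$. ∎
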